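\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\avg}{\frac1d\sum_i}

\title{The domain of attraction of high-dimensional stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online stochastic gradient descent in high dimensions, for losses that see the data through finitely many projections. If the data has i.i.d.\ coordinates with enough moments, the summary statistics are known to follow the same ordinary differential equation (ODE) as for Gaussian data. We ask which coordinate laws are attracted to this ODE from evenly spread initializations, and what the others are attracted to.
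For gradients that grow like $|z|^q$, the critical number of moments is
$\max\{4(q+1)/(q+2),\,2q(2q+3)/(q+1)^2\}$. This is below four for every $q$, and the mechanism of failure changes at $q=\sqrt2$.
For bounded gradients we find the domain of attraction exactly: it consists of the laws whose truncated variance satisfies $V(t^2)\sim V(t)$. This condition is strictly weaker than finite variance and strictly stronger than the central limit theorem.
Outside of this domain we derive a new family of limits, in which the first-layer outputs stay Gaussian but their covariance solves a continuum of coupled equations. With Student $t_2$ features, for instance, noiseless robust regression stalls at a positive test error where the Gaussian ODE predicts exponential convergence.
\end{abstract}

\maketitle

\section{Introduction}
Online stochastic gradient descent (SGD) fits a model by taking one gradient step for each new sample. In fixed dimension its limit theory goes back to \cite{RM}, and now extends to gradients of infinite variance \cite{BMY}.

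A different limit theory applies when the dimension $d$ and the number of samples are proportional. Suppose the loss depends on the data only through its inner products with finitely many trained and ground truth vectors. For Gaussian data and step size of order $1/d$, the Gram matrix of these vectors follows an autonomous ODE as $d\to\infty$ \cite{SS,BGJ}. Goldt et al.\ \cite{Goldt} argued that such equations should persist for other data as long as the first-layer outputs are approximately Gaussian.

Gheissari and Jagannath \cite{GJ} called these problems \emph{projective models}, and proved that the ODE is universal over data with i.i.d.\ noise coordinates when the initialization is delocalized. If the gradient grows like $|z|^q$ with $q\ge1$, their theorem asks for $\max\{20q+4,q^2+4\}$ moments, a number they did not attempt to optimize. More recently, Young \cite{Young} obtained Gaussian recovery rates for a single neuron with Lipschitz activation under more than four moments. For other procedures, universality is known for approximate message passing under a fourth-moment tail condition \cite{DK}, and empirical risk minimization with heavy-tailed entries is studied in \cite{TTK}.

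The theorem of \cite{GJ} is a central limit theorem for SGD, and so it raises the question that L\'evy, Khintchine and Feller answered for sums: \emph{what is the domain of attraction of the limit, and what happens outside of it?} Sharp tail thresholds of this kind are known for random matrices \cite{LY,BLX}. For SGD one might guess that the answer is the domain of attraction of the normal law, because the drift depends on the data through its projections. We show that this guess is wrong, even for bounded gradients. Training writes the largest entries of the data into the weights, and later samples read them back.

\subsubsection*{Our contributions}
We work with general projective models at step size $c/d$, started from vectors whose entries are evenly spread.
\begin{itemize}
\item (Critical exponent) In Theorem~\ref{thm:exponent} we determine the number of moments that universality requires for each growth rate $q$. Four always suffice.
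\item (Exact criterion) In Theorem~\ref{thm:criterion} we give a necessary and sufficient condition for universality when the gradient is bounded. Some laws of infinite variance satisfy it, and some laws that obey the central limit theorem do not.
\item (New limits) In Theorem~\ref{thm:new} we identify the limit for laws just outside of this domain. The finite family of summary statistics is replaced by a continuum of them.
\end{itemize}

\subsection{Setting}
We collect the trained vectors and the ground truth vectors (class means or teachers) as the columns of $U\in\R^{d\times k}$, with $k$ fixed. The first $k_1$ columns are trained and the others are frozen. Let $P$ be the projection of $\R^k$ onto its first $k_1$ coordinates. A further trained parameter $w$, such as a second layer, has fixed dimension.

A sample consists of a label $J$, with a fixed law on a finite set, and features
\[
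X=Uv_J+Y/\sigma_d .
\]
Here the vectors $v_j\in\ker P$ are fixed, so that the class means are combinations of frozen columns. The vector $Y$ is independent of $J$ and has i.i.d.\ entries with a centered, nondegenerate law $\nu$. If $\nu$ has finite variance we take it to be one and set $\sigma_d=1$. The loss is $\psi(U^\top X,w,J)+\Lambda\|UP\|_F^2$ with $\Lambda\ge0$. Writing $g=P\nabla_z\psi$ and $f=\nabla_w\psi$, one step of SGD is
\begin{equation}\label{eq:sgd}
U'=U-\delta\big(Xg(U^\top X,w,J)^\top+2\Lambda UP\big),\qquad w'=w-\delta f(U^\top X,w,J).
\end{equation}
Throughout, $\delta=c/d$ for a fixed $c>0$. We write $\jb z=(1+|z|^2)^{1/2}$, and $x_i\in\R^k$ denotes $\sqrt d$ times the $i$th row of $U$. The Gram matrix is $G=U^\top U=\avg x_ix_i^\top$. Values after $\ell$ steps are written $G(\ell)$, $x_i(\ell)$, and so on.

\begin{defn}
The model has \emph{growth $q\ge0$} if the following hold locally uniformly in $w$. The function $\psi$ is $C^4$ with derivatives of polynomial growth in $z$, and $g$, $f$ and their first two $z$-derivatives are $O(\jb z^q)$.
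\end{defn}

\begin{defn}
A sequence of initial conditions is \emph{flat} if $\avg|x_i(0)|^4=O(1)$ and $(G(0),w(0))$ converges to some $(G_0,w_0)$.
\end{defn}

Initial conditions are deterministic, and random ones are covered by conditioning. Normalized i.i.d.\ columns with four moments are flat. Flatness neither implies nor follows from the sup-norm delocalization of \cite{GJ}.

For $C\succeq0$, let $\cN_C$ be the law of $(Z,J)$, where $Z\sim\cN(Cv_J,C)$ given $J$. With expectations under $\cN_C$, define the following functions of $(C,w)$:
\[
A=\E[\nabla_zg],\qquad B=\E[gv_J^\top]+2\Lambda P,\qquad \Sigma=\E[gg^\top],\qquad \bar f=\E[f].
\]
After integration by parts, the effective dynamics for Gaussian data \cite{BGJ,GJ} reads
\begin{equation}\label{eq:ode}
\dot G_t=-(A+B)G_t-G_t(A+B)^\top+c\Sigma,\qquad \dot w_t=-\bar f,
\end{equation}
with coefficients evaluated at $(G_t,w_t)$. Below, $T$ is any time before the blow-up time of the limiting equation under discussion.

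We say that \emph{the summary statistics are universal} if $(G,w)(\lfloor t/\delta\rfloor)\to(G_t,w_t)$ uniformly on $[0,T]$, in probability. The \emph{output law} at step $\ell$ is the law of $(U(\ell)^\top X,J)$ for a fresh sample, given $U(\ell)$. We say that \emph{the outputs are universal} if the bounded Lipschitz distance between the output law at step $\lfloor t/\delta\rfloor$ and $\cN_{G_t}$ tends to zero in the same sense.

All of our counterexamples are noiseless linear regression. Let $\mathsf M_q$ be the model of growth $q$ with $U=(\theta,\theta_*)$, $k_1=1$, $v_J=0$, $\Lambda=0$, no parameter $w$, and
\begin{equation}\label{eq:Mq}
\psi(z)=\frac{\jb{z_1-z_2}^{q+1}}{q+1},\qquad \theta_*=d^{-1/2}\mathbf 1 .
\end{equation}
Unless stated otherwise it starts from $\theta(0)=0$.

\subsection{The critical tail exponent}
For $q>0$, set
\[
\alpha_q=\max\Big\{\frac{4(q+1)}{q+2},\ \frac{2q(2q+3)}{(q+1)^2}\Big\}\in(2,4).
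\]
The first expression is the larger one exactly when $q<\sqrt2$.

\begin{thm}[Critical exponent]\label{thm:exponent}
Let $q>0$, and let $\nu$ have variance one.
\begin{enumerate}
\item[(a)] If $\E|Y_1|^\alpha<\infty$ for some $\alpha>\alpha_q$, then the summary statistics and the outputs are universal for every model of growth $q$ and every flat initialization.
\item[(b)] Suppose that $\PP(|Y_1|>t)\asymp t^{-\alpha}$ as $t\to\infty$, with $2<\alpha<\alpha_q$. Then in $\mathsf M_q$, with probability $1-o(1)$, the norm of $\theta$ goes from $0$ to above $1/4$ within $o(d)$ steps. In particular, the summary statistics do not converge uniformly to any continuous path.
\end{enumerate}
\end{thm}

\subsection{The domain of attraction for bounded gradients}
As $q\downarrow0$ the critical exponent tends to two. At $q=0$ we can resolve the boundary completely. Let
\[
V(t)=\E[Y_1^2;|Y_1|\le t].
\]
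Normalized sums of the $Y_i$ have a nondegenerate Gaussian limit if and only if $V$ is slowly varying \cite[XVII.5]{Feller}. Otherwise even $\theta_*^\top X$ in \eqref{eq:Mq} has no such limit, whatever $\sigma_d$ is. We therefore assume slow variation and use the standard normalization
\[
a=a_d=\sigma_d\sqrt d\to\infty,\qquad a^2\sim d\,V(a).
\]

\begin{thm}[Exact criterion]\label{thm:criterion}
Let $V$ be slowly varying and fix $c>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $V(t^2)/V(t)\to1$ as $t\to\infty$.
\item[(ii)] The summary statistics are universal for every model of growth $0$ and every flat initialization.
\item[(iii)] The outputs are universal for every model of growth $0$ and every flat initialization.
\end{enumerate}
If \textup{(i)} fails, then both \textup{(ii)} and \textup{(iii)} fail for $\mathsf M_0$.
\end{thm}

Condition (i) holds for every law of finite variance, and also when $V(t)\sim\log\log t$. It fails for Student's law with two degrees of freedom, for which $V(t)\sim2\log t$. The related condition $V(t^2)=O(V(t))$ appears in the Darling--Erd\H os theorem for self-normalized sums \cite{CSW1}.

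\subsection{Non-universal ballistic limits}
To describe what replaces \eqref{eq:ode}, we use a smoothed truncated variance $L\sim V$ and define, for a vector or scalar $x$,
\begin{equation}\label{eq:lambda}
L(t)=\E\Big[\frac{Y_1^2}{\sqrt{1+Y_1^2/t^2}}\Big],\qquad \lambda(x)=\frac{L(a/\jb x)}{L(a)}\in(0,1].
\end{equation}
With $\xi=Y_1/a$, define measures $\varpi_d^+$ and $\varpi_d^-$ on $[0,1]$, and their total mass $\kappa$, by
\begin{equation}\label{eq:varpi}
\int\varphi\,\mathrm d\varpi_d^\pm=d\,\E\big[\xi^2\lambda(\xi)\,\varphi(\lambda(\xi));\ \pm\xi>1\big],\qquad
\kappa=\kappa_d=d\,\E[\xi^2\lambda(\xi);|\xi|>1].
\end{equation}
We will see that (i) is equivalent to $\kappa\to0$. If $V(t^2)=O(V(t))$ then $\kappa$ is bounded, so these measures converge along subsequences.

A very large entry of the data dominates the output of its own sample. The limit therefore involves the gradient at infinity.

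\begin{assumption}\label{ass}
The model has growth $0$, and $\nabla_wg$ is bounded, locally uniformly in $w$. The initialization is flat, and the empirical law of the $x_i(0)$ converges to $\rho_0=\cN(0,I_{k_1})\otimes\rho_*$ for some $\rho_*$. For $\rho_0$-almost every $x$, the limits
\[
g_\infty(\pm x,w,j)=\lim_{r\to\infty,\ x'\to x}g(\pm rx',w,j)
\]
exist for all $w$ and $j$.
\end{assumption}

The form of $\rho_0$ corresponds to initializing the trained vectors from $\cN(0,I_d/d)$. Consider the following system, in which $A,B,\Sigma,\bar f$ are evaluated at $(C_t,w_t)$, $\mathbf b$ is a Brownian motion, and $J$ is independent of $x_t$:
\begin{equation}\label{eq:new}
\begin{aligned}
\mathrm dx_t&=-(A+B)x_t\,\mathrm dt+\sqrt{c\Sigma}\,\mathrm d\mathbf b_t, &&x_0\sim\rho_0,\\
\dot N_t^\pm(\lambda)&=-(\lambda A+B)N_t^\pm(\lambda)-N_t^\pm(\lambda)(\lambda A+B)^\top+c\,\Sigma_t^\pm, &&N_0^\pm(\lambda)=0,\\
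\Sigma_t^\pm&=\E\big[g_\infty g_\infty^\top(\pm x_t,w_t,J)\big],\\
C_t&=\E[x_tx_t^\top]+\sum_\pm\int_{[0,1]}N_t^\pm(\lambda)\,\varpi^\pm(\mathrm d\lambda), &&\dot w_t=-\bar f .
\end{aligned}
\end{equation}

\begin{thm}[New ballistic limits]\label{thm:new}
Let $V$ be slowly varying, and suppose that $\varpi_d^\pm$ converge weakly to finite measures $\varpi^\pm$. Under Assumption~\ref{ass}, the system \eqref{eq:new} has a unique maximal solution. Uniformly on $[0,T]$, in probability, $w(\lfloor t/\delta\rfloor)\to w_t$ and the output law at step $\lfloor t/\delta\rfloor$ converges to $\cN_{C_t}$.
\end{thm}

When $\varpi^\pm=0$, the system reduces to \eqref{eq:ode}. In general, the equations for $N^\pm$ have the form found for \emph{anisotropic} data \cite{PLPP,CS}, with $\lambda$ in the role of a covariance eigenvalue. Here the coordinates are i.i.d., and the spectrum is generated by their tails.

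\subsubsection{Proof outline}
A sample moves the row $x_i$ by about $-c\xi_ig$, where $\xi_i=Y_i/a$. If the tail index is $\alpha\in(2,4)$, the largest $\xi_i$ seen in $d$ steps has size $d^{2/\alpha-1/2}$. It produces a gradient of size $|\xi_i|^q$, and so sends its row to size $d^{u_*}$, where $u_*=(q+1)(2/\alpha-1/2)$. If $u_*>1/2$, the Gram matrix jumps. Otherwise the row waits for the largest of the next $d$ entries in its own coordinate, which has size $d^{-\gamma}$ with $\gamma=1/2-1/\alpha$. That sample has a gradient of size $d^{q(u_*-\gamma)}$, which moves \emph{all} the rows macroscopically if it exceeds $\sqrt d$. These two scenarios give the two expressions in $\alpha_q$. Section~\ref{sec:upper} shows that no other scenario does better, and Section~\ref{sec:lower} shows that these two occur.

For bounded gradients, a test sample probes $\nu$ up to the scale $a$, whereas the training set probes it up to about $a^2$. The entries between these scales create a vanishing fraction of large rows. A row $x$ responds linearly only to entries below $a/|x|$, so it sees data of variance $\lambda(x)$. This leads to the weighted Gram matrices $\avg\lambda(x_i)^mx_ix_i^\top$, $m\ge1$. In Section~\ref{sec:effective} we show that these matrices, together with the empirical law of the rows, satisfy closed equations. Sections~\ref{sec:criterion} and~\ref{sec:new} deduce Theorems~\ref{thm:criterion} and~\ref{thm:new}.

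We take from \cite{GJ} the idea of controlling single rows by a Gronwall argument, and from \cite{WML} the idea of following their empirical law.

\subsubsection{Relation to Gaussian equivalence}
In Theorem~\ref{thm:new} the first-layer outputs are asymptotically Gaussian, given the label, throughout training. Their covariance nevertheless need not follow \eqref{eq:ode}. Thus Gaussianity of the outputs, the property emphasized in \cite{Goldt}, does not by itself give the Gaussian learning curve.

\subsection{Examples}
\subsubsection*{Classification of mixtures}
Multi-class logistic regression has growth $0$. So do two-layer networks with $\tanh$ or sigmoid units and cross-entropy loss. From flat initializations these are universal as soon as $\nu$ has a variance, where \cite{GJ} assumes $24$ moments. The two-layer networks have $g_\infty=0$, so their outputs remain universal even in the setting of Theorem~\ref{thm:new}.

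\subsubsection*{Single and multi-index models}
Four moments suffice for every smooth link whose derivatives have polynomial growth. Phase retrieval, $\psi=(z_1^2-z_2^2)^2$, has growth $3$. Any moment above $\alpha_3=27/8$ suffices for it, where the assumption of \cite{GJ} asks for $64$.

\subsubsection*{Robust regression}
The loss in $\mathsf M_0$ is the pseudo-Huber loss. For this model the new terms change the outcome of training.

\begin{cor}\label{cor:floor}
Let $\nu$ be symmetric with $V(t)\sim b(\log t)^\beta$ for some $b,\beta>0$. Run $\mathsf M_0$ from $\theta(0)\sim\cN(0,I_d/d)$ with $c<2$. Then the test residual $(\theta-\theta_*)^\top X$ at step $\lfloor t/\delta\rfloor$ is asymptotically $\cN(0,\mathcal E_t)$, where
\[
\liminf_{t\to\infty}\mathcal E_t\ge\frac c2\,(2^\beta-1).
\]
Under \eqref{eq:ode}, the same variance tends to zero exponentially fast.
\end{cor}

\subsection{Further questions}
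For $q>0$ we do not decide the boundary case $\alpha=\alpha_q$. For $q=0$ and $\kappa\to\infty$, we prove that universality fails but do not identify a limit. We also do not treat laws attracted to a non-Gaussian stable law.

\section{Preliminaries}
With $\xi_i=Y_i/a$, the output $W=U^\top X$ and the increment $\Delta_i=x_i'-x_i$ in \eqref{eq:sgd} are
\begin{equation}\label{eq:step}
W=Gv_J+\sum_i\xi_ix_i,\qquad \Delta_i=-c\xi_ig(W)+e_i,\qquad e_i=-\delta\big(g(W)v_J^\top+2\Lambda P\big)x_i .
\end{equation}
We suppress the arguments $w$ and $J$. Let $W_i=W-\xi_ix_i$, so that $(W_i,J)$ is independent of $\xi_i$. In one-step computations, $\E$ is conditional on the current state. The letter $K$ denotes constants that do not depend on $d$, and ``w.h.p.'' means with probability $1-o(1)$.

\begin{lem}\label{lem:lip}
The functions $A,B,\Sigma,\bar f$ are locally Lipschitz in $(C,w)$ on $\{C\succeq0\}$.
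\end{lem}
\begin{proof}
Each is a Gaussian expectation of a $C^2$ function $\varphi$ whose derivatives have polynomial growth. The dependence on the mean and on $w$ is therefore locally Lipschitz. For the covariance, take independent $Z_j\sim\cN(0,C_j)$. The derivative in $s$ of $\E\varphi(z+\sqrt sZ_1+\sqrt{1-s}Z_0)$ is $\frac12\E\tr((C_1-C_0)\nabla^2\varphi)$, which is $O(|C_1-C_0|)$.
\end{proof}

\begin{lem}\label{lem:lln}
Let $h\to0$, let $n=O(1/h)$, and let $\tau$ be a stopping time. Suppose that, before $\tau$, each increment of an adapted process of fixed dimension has norm at most $I_1+\dots+I_j$. Here $j$ is fixed, $I_s\ge0$, and the conditional expectation of $I_s^{m_s}$ is uniformly $o(h)$ for some fixed $m_s\in[1,2]$. Then the martingale part of the process tends to zero in probability, uniformly up to step $n\wedge\tau$.
\end{lem}
\begin{proof}
Split each increment into $j$ parts in proportion to the $I_s$, and let $M_s$ be the martingale formed from the $s$th parts. The Burkholder--Davis--Gundy inequality and subadditivity of $t^{m_s/2}$ give $\E\max|M_s|^{m_s}\le Kn\cdot o(h)=o(1)$.
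\end{proof}

We also use Rosenthal's inequality \cite[Theorem 21.1]{Burk}. For $m\ge2$ and a martingale $M$ started at zero with increments $D_\ell$, it states that
\[
\E\max_\ell|M_\ell|^m\le K\,\E\Big(\sum_\ell\E_{\ell-1}|D_\ell|^2\Big)^{m/2}+K\sum_\ell\E|D_\ell|^m .
\]

\section{Universality above the critical exponent}\label{sec:upper}
In this section we prove Theorem~\ref{thm:exponent}(a). Here $a=\sqrt d$. We may lower $\alpha$ so that $\alpha_q<\alpha<4$. Set
\[
\gamma=\frac12-\frac1\alpha,\qquad u_*=(q+1)\Big(\frac2\alpha-\frac12\Big).
\]
Rearranging shows that
\begin{equation}\label{eq:branches}
\alpha>\frac{4(q+1)}{q+2}\iff u_*<\frac12,\qquad\qquad
\alpha>\frac{2q(2q+3)}{(q+1)^2}\iff u_*<\gamma+\frac1{2q}.
\end{equation}
Moreover $\alpha>4-(2q+4)/(q+1)^2>4-2/q$, which gives $u_*<(q+1)/(\alpha q)$. The number $1/\alpha$ lies below the same three bounds. For the second, note that $u_*<1/2$ implies $2/\alpha-1/2<1/(2q)$. We can therefore choose $r\in(2,\alpha)$, and then $p$, such that
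\begin{equation}\label{eq:rp}
u_*<\frac1r<\min\Big\{\gamma+\frac1{2q},\ \frac{q+1}{\alpha q}\Big\},\qquad
\frac1r-\gamma<\frac1p<\min\Big\{\frac1{2q},\frac1\alpha\Big\}.
\end{equation}

\subsection{A truncation adapted to the weights}
For constants $R,R'$, define the set of states
\[
\cG=\Big\{|w|\le R,\quad \tr G\le R,\quad \Phi:=\avg\jb{x_i}^r\le R'\Big\}.
\]
On $\cG$ we have $\jb{x_i}\le Kd^{1/r}=o(\sqrt d)$. Let
\[
b_i=\min\Big\{\frac{d^{1/p}}{\jb{x_i}},\ \Big(\frac{d^{1/r}}{\jb{x_i}^q}\Big)^{1/(q+1)}\Big\}\ge\frac1{\jb{x_i}},\qquad
\hat\xi_i=\xi_i\mathbf 1\{|\xi_i|\le b_i\}.
\]
The \emph{truncated chain} is \eqref{eq:step} with $\hat\xi_i$ in place of $\xi_i$. In the rest of this section, $W$, $W_i$ and $\Delta_i$ refer to this chain. The effect of an entry on the gradient of its own sample is measured by
\[
\zeta_i=|\hat\xi_i|^{q+1}\jb{x_i}^q\,\mathbf 1\{|\xi_i|\jb{x_i}>1\}\le d^{1/r}.
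\]
By the growth assumption,
\begin{equation}\label{eq:self}
|\hat\xi_ig(W)|\le K\big(|\hat\xi_i|\jb{W_i}^q+\zeta_i\big).
\end{equation}

\begin{lem}\label{lem:trunc}
The following hold uniformly over $\cG$ and $i$.
\begin{enumerate}
\item[(a)] $\sum_i\PP(\hat\xi_i\ne\xi_i)=o(1/d)$.
\item[(b)] For fixed $\eta>0$, $d\,\E[\xi^2;|\xi|\jb{x_i}>\eta]=o(1)$. Moreover $d\,\E[|\xi|;|\xi|\jb{x_i}>\eta]$ and $d\,|\E\hat\xi_i|$ are $o(\jb{x_i})$.
\item[(c)] $\E\jb W^p=O(1)$ and $\E\jb W^{qr}=o(d^{r/2-1})$, and the same holds for $W_i$.
\item[(d)] $d\,\E\zeta_i^m=o(\jb{x_i}^m)$ for $1\le m\le r$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\pi_i=b_i^{-\alpha}\E|\xi|^\alpha$. Since $\alpha q/(q+1)<r<\alpha$, we have $\sum_i\jb{x_i}^\alpha\le Kd^{\alpha/r}$ and $\sum_i\jb{x_i}^{\alpha q/(q+1)}\le Kd$. Hence
\begin{equation}\label{eq:pi}
\sum_i\pi_i\le Kd^{\alpha(\frac1r-\frac1p-\frac12)}+Kd^{1-\frac\alpha2-\frac{\alpha}{r(q+1)}} .
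\end{equation}
Both exponents are below $-1$ by \eqref{eq:rp}, so Markov's inequality gives (a).

The first part of (b) holds because $\jb{x_i}=o(\sqrt d)$ and $\nu$ has a variance. The rest follows from it, using $\E\xi=0$ and $b_i\ge1/\jb{x_i}$.

For (c), part (b) shows that $\sum_i|\E\hat\xi_ix_i|=o(1)$. The variances of the $\hat\xi_ix_i$ sum to at most $R$. For $m\ge\alpha$ we have $\E|\hat\xi_ix_i|^m\le(b_i\jb{x_i})^m\pi_i\le d^{m/p}\pi_i$. Rosenthal's inequality and \eqref{eq:pi} now give $\E\jb W^m\le K+o(d^{m/p-1})$, and likewise for $W_i$. Take $m=p$ and $m=\max\{p,qr\}$, and recall that $q/p<1/2$ and $r>2$.

For (d), suppose first that $m(q+1)\le\alpha$. Then $\zeta_i^m\le|\xi_i|^\alpha\jb{x_i}^{\alpha-m}$, so
\[
d\,\E\zeta_i^m\le K\big(\jb{x_i}/\sqrt d\big)^{\alpha-2}\jb{x_i}^{2-m}=o(\jb{x_i}^m).
\]
Otherwise, $\zeta_i\le d^{1/r}$ gives $\zeta_i^m\le d^{\frac mr-\frac\alpha{r(q+1)}}|\xi_i|^\alpha\jb{x_i}^{\alpha q/(q+1)}$. By the second exponent in \eqref{eq:pi}, we get $d\,\E\zeta_i^m=o(d^{m/r-1})\jb{x_i}^r$. It remains to use $\jb{x_i}^{r-m}\le Kd^{1-m/r}$.
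\end{proof}

\subsection{The evolution of the rows}
\begin{lem}\label{lem:rows}
Uniformly over $\cG$ and $i$, with coefficients evaluated at $(G,w)$, we have $\E f(W)=\bar f+o(1)$ and
\[
\E\Delta_i=-\delta(A+B)x_i+o(\delta\jb{x_i}),\quad
\E\Delta_i\Delta_i^\top=\delta c\Sigma+o(\delta\jb{x_i}^2),\quad
\E|\Delta_i|^r=o(\delta\jb{x_i}^r).
\]
Moreover, the output law is at distance $o(1)$ from $\cN_G$.
\end{lem}
\begin{proof}
Since $\max_i|x_i|=o(\sqrt d)$, the Lindeberg theorem applies along any sequence of states in $\cG$ for which $(G,w)$ converges. By compactness and Lemma~\ref{lem:trunc}(a), the output law and the laws of $(W,J)$ and $(W_i,J)$ are uniformly $o(1)$-close to $\cN_G$. As $p>2q$, Lemma~\ref{lem:trunc}(c) gives uniform integrability. Thus the expectations of $f$, $gv_J^\top$, $\nabla g$ and $gg^\top$, at $W$ or at $W_i$, are within $o(1)$ of their Gaussian values.

Fix $\eta\in(0,1)$. On the event $|\xi_i|\jb{x_i}\le\eta$ we have $\hat\xi_i=\xi_i$ and
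\[
g(W)-g(W_i)=\xi_i\nabla g(W_i)x_i+O\big(\eta|\xi_ix_i|\jb{W_i}^q\big),\qquad
gg^\top(W)=gg^\top(W_i)+O\big(\eta\jb{W_i}^{2q}\big).
\]
On the complement we use \eqref{eq:self} and Lemma~\ref{lem:trunc}(b) and (d). Part (b) also gives $d\,\E[\hat\xi_ig(W_i)]=o(\jb{x_i})$. Letting $d\to\infty$ and then $\eta\to0$, we obtain
\[
d\,\E[\hat\xi_ig(W)]=Ax_i+o(\jb{x_i}),\qquad d\,\E[\hat\xi_i^2gg^\top(W)]=\Sigma+o(\jb{x_i}^2).
\]
Since $\E e_i=-\delta Bx_i+o(\delta|x_i|)$ and $\E|e_i|^2=O(\delta^2|x_i|^2)$, the first two estimates on $\Delta_i$ follow. For the third, \eqref{eq:self} gives
\[
\E|\Delta_i|^r\le Kd^{-r/2}\E\jb{W_i}^{qr}+K\E\zeta_i^r+K\delta^r|x_i|^r\,\E\jb W^{qr},
\]
and we apply Lemma~\ref{lem:trunc}(c) and (d).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exponent}(a)}]
Choose $R>\sup_{t\le T}(|w_t|+\tr G_t)$. Let $n=\lfloor T/\delta\rfloor$, and let $\tau$ be the exit time of the truncated chain from $\cG$. By Lemma~\ref{lem:trunc}(a), this chain agrees with SGD up to step $n\wedge\tau$ w.h.p.

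Taylor's theorem gives
\[
\jb{x+\Delta}^r\le\jb x^r+r\jb x^{r-2}x\cdot\Delta+K\big(\jb x^{r-2}|\Delta|^2+|\Delta|^r\big).
\]
By Lemma~\ref{lem:rows}, for large $d$ we have $\E\Phi'\le(1+K_R\delta)\Phi$ on $\cG$. The constant $K_R$ does not depend on $R'$, which enters only the $o(\cdot)$ terms. Flatness bounds $\Phi(0)$, so $\PP(\Phi(n\wedge\tau)>R')\le K/R'$ with $K$ independent of $R'$.

The increment of the Gram matrix is
\[
G'-G=-\delta\big(gW^\top+2\Lambda PG\big)-\delta\big(gW^\top+2\Lambda PG\big)^\top+\avg\Delta_i\Delta_i^\top .
\]
We check the hypothesis of Lemma~\ref{lem:lln} with $h=\delta$. Since $p>\max\{2q,2\}\ge q+1$, the first two terms have $m$th moment $O(\delta^m)$ for some $m\in(1,2]$. By Jensen's inequality, the moment of order $r/2$ of the last term is at most $\avg\E|\Delta_i|^r=o(\delta)$. Finally, $\E|w'-w|^2=O(\delta^2)$.

Averaging Lemma~\ref{lem:rows} over $i$ shows that the expected increment of $(G,w)$ is $\delta$ times the right side of \eqref{eq:ode}, up to $o(\delta)$. Hence, until step $n\wedge\tau$, the pair $(G,w)$ solves the integral form of \eqref{eq:ode} up to an error that vanishes uniformly in probability. By Lemma~\ref{lem:lip} and Gronwall's inequality, it stays within $o(1)$ of the solution. Our choice of $R$ then gives $\PP(\tau\le n)\le K/R'+o(1)$. Let $R'\to\infty$. The claim on the outputs follows from Lemma~\ref{lem:rows}.
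\end{proof}

\section{Non-universality below the critical exponent}\label{sec:lower}
We now show that the two scenarios of the proof outline occur in $\mathsf M_q$. In this section only, let $x_i=\sqrt d(\theta-\theta_*)_i$ and $g(z)=z\jb z^{q-1}$. Put $Z=\sum_i\xi_ix_i$ and $Z_i=Z-\xi_ix_i$, so that $x_i'=x_i-c\xi_ig(Z)$. We keep the notation $\gamma$ and $u_*$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exponent}(b)}]
Let $\tau$ be the first step after which $|\theta|>1/4$, and let $n=\lceil d^{1-\epsilon}\rceil$ for a small $\epsilon>0$. We show that $\tau\le2n$ w.h.p. Before $\tau$ we have $\avg x_i^2\le2$, and at least $3d/4$ rows satisfy $|x_i|\in[1/2,3/2]$. Call these rows typical.

\medskip\noindent\emph{The first large entry.}
Let $H=d^{u+o(1)}$ with $0<u<u_*-(q+1)\epsilon/\alpha$, and put $y=H^{1/(q+1)}$. Choose $K_0$ so that $\PP(t<|Y_1|\le K_0t)\asymp t^{-\alpha}$. For typical $i$, the events
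\[
E_i=\Big\{y<|\xi_i|\le K_0y,\quad |Z_i|\le4,\quad \max_{j\ne i}|\xi_j|\le y\Big\}
\]
are disjoint. By Chebyshev's inequality, the last two conditions hold with probability at least $7/8-y^{-2}$, independently of the first. At each step before $\tau$, the union of the $E_i$ thus has conditional probability at least $K^{-1}d(\sqrt d\,y)^{-\alpha}\gg1/n$. On $E_i$ we have $|Z|\asymp y$, and hence $|x_i'|\asymp H$. So, w.h.p., within $n$ steps either $\tau$ occurs or some row attains size $\asymp H$.

If $u_*>1/2$ we can take $u>1/2$. Such a row forces $|\theta|>1/4$, and we are done.

\medskip\noindent\emph{The large row persists.}
In the remaining case, $4(q+1)/(q+2)\le\alpha<\alpha_q$. This forces $q>\sqrt2$, and then
\begin{equation}\label{eq:case2}
\alpha<2q,\qquad \gamma\ge\frac q{4(q+1)},\qquad u_*>\gamma+\frac1{2q}.
\end{equation}
Set
\[
b=d^{-1/2}(n/\log d)^{1/\alpha},\qquad H=b^{-1}d^{1/(2q)}\log d .
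\]
Then $u=\gamma+1/(2q)+\epsilon/\alpha$, which is admissible for small $\epsilon$. Restart the clock at the first step at which some $E_i$ occurs, and fix that $i$. Let $\ell_*$ be the first later step at which $|\xi_i|>b$. Since $\PP(|\xi|>b)\asymp(\log d)/n$, we have $\ell_*\le n$ w.h.p. We claim that, w.h.p., $|x_i(\ell)-x_i(0)|\le|x_i(0)|/2$ for all $\ell<\ell_*\wedge\tau$.

By Hoeffding's inequality for truncations of the $Y_j^2$, w.h.p.\ $\sum_j\xi_j^2\ge1/2$ at each of these $n$ steps. Since $q>1$, each step then satisfies
\begin{equation}\label{eq:energy}
|\theta'-\theta_*|^2-|\theta-\theta_*|^2=\delta\Big(c\,g(Z)^2\sum_j\xi_j^2-2Zg(Z)\Big)\ge\delta\big(K^{-1}\jb Z^{2q}-K\big).
\end{equation}
The sum of $\jb Z^{2q}$ over the steps $\ell\le n$ with $\ell<\tau$ is therefore at most $Kd$. Next let $\hat\xi=\xi_i\mathbf 1\{|\xi_i|\le b\}$. The tail assumption gives
\begin{equation}\label{eq:hatmom}
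n\,\E|H\hat\xi|^m\le K(Hb)^m\log^2d\qquad\text{for }m\ge\alpha .
\end{equation}
Consider the steps $\ell<\ell_*\wedge\tau$, up to and including the first violation of the claim. At these steps $|Z_i|\le|Z|+K|H\hat\xi|$. By \eqref{eq:hatmom} with $m=2q$, the sum of $\jb{Z_i}^{2q}$ over them is w.h.p.\ at most $D=d(\log d)^{2q+3}$.

Let $\iota$ be the indicator that the running sum of $\jb{Z_i}^{2q}$, including the current step, is at most $D$. Both $\iota$ and $Z_i$ are determined before the current $\xi_i$ is revealed. We have $|g(z+s)-g(z)|\le K|s|\jb z^{q-1}+K|s|^q$. So, w.h.p., at the steps under consideration,
\[
|x_i(\ell)-x_i(0)|\le c\Big|\sum\iota\,\hat\xi\,g(Z_i)\Big|+KH\sum\iota\,\hat\xi^2\jb{Z_i}^{q-1}+KH^q\sum|\hat\xi|^{q+1},
\]
where the sums run over the steps up to $\ell$. We show that each term is $o(H)$ in probability, uniformly in $\ell\le n$.

The first sum is a martingale of variance at most $D/d$, plus a compensator of size at most $D|\E\hat\xi|\le D/(db)=o(H)$. Doob's inequality handles the martingale. By H\"older's inequality, the second term has expectation at most
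\[
K\frac Hd\,n^{\frac{q+1}{2q}}D^{\frac{q-1}{2q}}=o(H).
\]
For the third, let $m=\max\{q+1,\alpha\}$. Then $H^q|\hat\xi|^{q+1}\le H\hat\xi^2+H^{-1}|H\hat\xi|^m$. By \eqref{eq:hatmom}, the third term has expectation $o(H)$ provided that $m/(2q)<2u$. For this it suffices that $m-2\le4q\gamma$. Indeed, \eqref{eq:case2} gives both $4q\gamma\ge q^2/(q+1)>q-1$ and $4q\gamma>2\alpha\gamma=\alpha-2$. This proves the claim.

\medskip\noindent\emph{The second large entry.}
Suppose that $\tau\ge\ell_*$. At step $\ell_*$, the claim gives $|\xi_ix_i|\ge K^{-1}d^{1/(2q)}\log d$. The other entries of that sample are independent of $\xi_i$, so $|Z_i|\le d^{1/(2q)}$ w.h.p.\ by Chebyshev's inequality. Thus $\jb Z^{2q}\gg d$, and \eqref{eq:energy} shows that $\tau=\ell_*$.
\end{proof}

\section{Effective dynamics without a variance}\label{sec:effective}
From now on the model has growth $0$, the initialization is flat, and $V$ is slowly varying. In this section we derive equations that are valid for every such $\nu$. Recall $\lambda$ and $\kappa$ from \eqref{eq:lambda}--\eqref{eq:varpi}, and set
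\[
\chi(y)=\lambda(y)|y|^2,\qquad h=\delta(1+\kappa).
\]
Then $\E\chi(\xi)=O(h)$. We run SGD for $n=O(1/h)$ steps.

\subsection{Consequences of slow variation}
We use the uniform convergence theorem and Potter's bounds \cite[Theorems 1.2.1 and 1.5.6]{BGT}. In particular, $\sqrt d/K\le a\le d^{1/2+o(1)}$ and $a_{d+1}/a_d\to1$. We also use the following consequence of slow variation \cite[Lemma 1]{CSW2}: as $t\to\infty$,
\begin{equation}\label{eq:feller}
t^2\,\PP(|Y_1|>t)+t\,\E[|Y_1|;|Y_1|>t]+t^{-1}\E[|Y_1|^3;|Y_1|\le t]=o(V(t)).
\end{equation}

\begin{lem}\label{lem:sv}
Fix $\eta>0$.
\begin{enumerate}
\item[(a)] As functions of $|x|$, $\lambda(x)$ decreases, while $\lambda(x)|x|$ and $\lambda(x)\jb x\ge1$ increase. We have $\lambda\to1$ locally uniformly, and $\lambda(x)\ge K^{-1}\jb x^{-1/2}$ for $\jb x\le a$. For all $x$, $d\,\E[|\xi|\min\{|\xi|\jb x,1\}]\le K\jb x$.
\item[(b)] For $j=1,2$, the ratio $\jb x^j|\nabla^j\lambda(x)|/\lambda(x)$ is bounded, and it is $o(1)$ uniformly for $|x|=o(a)$.
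\item[(c)] Uniformly for $|x|=o(a)$,
\[
d\,\E[\xi^2;|\xi|\jb x\le\eta]=(1+o(1))\lambda(x),\qquad d\,\E[|\xi|;|\xi|\jb x>\eta]=o(\lambda(x)\jb x).
\]
\item[(d)] $V(a^2)\le K(1+\kappa)V(a)^2$. Both $\E[\chi(\xi);|\xi|>\eta a]$ and $d\,\PP(|\xi|>\eta a)$ are $o(h)$.
\item[(e)] $\kappa\le2\big(V(a^2)/V(a)-1\big)+o(1)$. In particular, $h\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $L$ increases, $L(t)/t$ decreases, and $L(t)\le t\,\E|Y_1|$. Differentiating under the expectation gives
\[
|L(t)-V(t)|+t|L'(t)|+t^2|L''(t)|\le K\,\E\min\{|Y_1|^3/t,\ t|Y_1|\}.
\]
The right side is at most $KL(t)$ for all $t>0$, and it is $o(V(t))$ by \eqref{eq:feller}. So $L\sim V$, and (b) follows by the chain rule. Part (a) follows from these facts, Potter's bounds, and $\min\{s,1\}\le\sqrt2\,s/\jb s$. Part (c) is slow variation and \eqref{eq:feller} at $t=\eta a/\jb x$.

For (d), note that $\lambda(\xi)\ge1/(KV(a))$ when $|\xi|\le a$. Hence
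\[
\frac{V(a^2)}{V(a)}\sim d\,\E[\xi^2;|\xi|\le a]\le KV(a)\,d\,\E\chi(\xi)\le KV(a)(1+\kappa).
\]
Next, $L(t)\le Kt$ gives $\chi(\xi)\le K|Y_1|/V(a)$. By \eqref{eq:feller} at $t=\eta a^2$, the two remaining quantities are $o\big(V(a^2)/(dV(a)^2)\big)=o(h)$. Finally, (d) gives $\kappa\le d\,\E[\xi^2;1<|\xi|\le a]+o(1+\kappa)$. This proves (e), as $V(a^2)=d^{o(1)}$.
\end{proof}

\subsection{No row becomes macroscopic}
Fix $R$. Let $x_i^*$ be the maximum of $|x_i(\ell)|$ up to step $n$, or up to the first step at which $|w|>R$ if that comes earlier.

\begin{lem}\label{lem:max}
In probability, $\max_ix_i^*/a\to0$. If $V(t^2)\sim V(t)$, then also $\avg(1-\lambda(x_i^*))(x_i^*)^2\to0$ in probability.
\end{lem}
\begin{proof}
Since $g$ is bounded and Lipschitz, Lemma~\ref{lem:sv}(a) gives
\[
|\E\xi_ig(W)|=|\E\xi_i(g(W)-g(W_i))|\le K\delta\jb{x_i}.
\]
Also $|e_i|\le K\delta|x_i|$ and $n\delta=O(1)$. Fix $\eta\in(0,1)$. Split the martingale with increments $\xi_ig-\E\xi_ig$ into three, according to whether $|\xi_i|$ lies in $[0,1]$, $(1,\eta a]$ or $(\eta a,\infty)$. Let $M_{i,1},M_{i,2},M_{i,3}$ be the maximal norms of the three stopped martingales. By Gronwall's inequality,
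\[
x_i^*\le K\big(\jb{x_i(0)}+M_{i,1}+M_{i,2}+M_{i,3}\big).
\]
By Lemma~\ref{lem:sv}(d), w.h.p.\ no entry exceeds $\eta a$. On this event the third martingale consists of its compensator, so $M_{i,3}\le Kn\,\E[|\xi|;|\xi|>1]=o(1)$ for all $i$. Part (d) also gives $n\,\E[\xi^2;|\xi|\le a]\le KV(a)\le Ka^2/d$. Rosenthal's inequality therefore yields
\[
\E M_{i,1}^4\le K,\qquad \E M_{i,2}^4\le Ka^4\big(d^{-2}+\eta^2d^{-1}\big).
\]
Using flatness, $d/a^4\to0$ and a union bound, we get $\limsup\PP(\max_ix_i^*>\epsilon a)\le K\eta^2/\epsilon^4$ for each $\epsilon>0$. Let $\eta\to0$.

If $V(t^2)\sim V(t)$, then Doob's inequality gives $\E M_{i,2}^2\le K(V(a^2)/V(a)-1)=o(1)$. Up to terms that vanish in mean square, the $x_i^*$ are thus dominated by variables whose averaged fourth moment is bounded. It follows that $\avg(x_i^*)^2\mathbf 1\{x_i^*>M\}\to0$ in probability, as $d\to\infty$ and then $M\to\infty$. Since $\lambda\to1$ on $[0,M]$, the second claim follows.
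\end{proof}

Choose $\eta_d\to0$ so slowly that $\max_ix_i^*\le\eta_da$ w.h.p.\ and Lemma~\ref{lem:sv}(d) holds with $\eta=\eta_d$. Define
\[
C^{(m)}=\avg\lambda(x_i)^mx_ix_i^\top,\qquad C=C^{(1)},\qquad \rho=\text{the empirical law of the }x_i .
\]
From now on, $\cG$ is the set of states with the given frozen columns and with
\[
|w|\le R,\qquad \tr C\le R,\qquad \max_i|x_i|\le\eta_da .
\]
Let $\tau$ be the exit time from $\cG$. By Lemma~\ref{lem:sv}(a), uniformly on $\cG$,
\begin{equation}\label{eq:ui}
\avg\lambda(x_i)\jb{x_i}^2\le K,\qquad \avg\jb{x_i}^{3/2}\le K,\qquad \avg(1-\lambda(x_i))\jb{x_i}^{4/3}=o(1).
\end{equation}

\subsection{The weighted Gram matrices}
In the next two results, $A,B,\Sigma,\bar f$ are evaluated at $(C,w)$.

\begin{lem}\label{lem:clt}
Uniformly over $\cG$ and $i$, the laws of $(W,J)$ and $(W_i,J)$ are at distance $o(1)$ from $\cN_C$, and
\[
\E\Delta_i=-\delta\big(\lambda(x_i)A+B\big)x_i+o(\delta\jb{x_i}).
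\]
\end{lem}
\begin{proof}
The numbers $x_i\cdot v_j$ do not change in time, so their averaged fourth power is bounded. H\"older's inequality and \eqref{eq:ui} give
\[
(G-C)v_j=\avg(1-\lambda(x_i))\,x_i\,(x_i\cdot v_j)=o(1).
\]
Fix $\eta>0$. By Lemma~\ref{lem:sv}(c) and \eqref{eq:ui}, the terms of $\sum_i\xi_ix_i$ with $|\xi_i|\jb{x_i}>\eta$ have total $L^1$ norm $o(1)$. The other terms are independent and bounded by $\eta$, and their sum has mean $o(1)$ and covariance $C+o(1)$. Letting $\eta\to0$ slowly, the Lindeberg theorem proves the claim for $W$. It also holds for $W_i$, since $\E|\xi_ix_i|\le K\eta_d$.

For the drift, split $d\,\E[\xi_i(g(W)-g(W_i))]$ in the same way. By Taylor's theorem and Lemma~\ref{lem:sv}(c), the event $|\xi_i|\jb{x_i}\le\eta$ contributes $\lambda(x_i)(A+O(\eta)+o(1))x_i$. Its complement contributes $o(\jb{x_i})$, because $g$ is bounded. Finally, $\E e_i=-\delta(B+o(1))x_i$.
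\end{proof}

The large entries of the data enter through the matrices
\begin{equation}\label{eq:Gamma}
\Gamma^{(m)}=\sum_i\E\big[\xi_i^2\lambda(\xi_i)^m\,gg^\top(W_i+\xi_ix_i);\ |\xi_i|>1\big]=O(\kappa).
\end{equation}

\begin{prop}\label{prop:step}
Fix $m\ge1$ and $\varphi\in C_b^3(\R^k)$, and let $D=AC^{(m+1)}+BC^{(m)}$. Uniformly over $\cG$, up to errors $o(h)$, the expected increments of $w$, $C^{(m)}$ and $\int\varphi\,\mathrm d\rho$ are, respectively, $\delta$ times
\[
-\bar f,\qquad -D-D^\top+c\Sigma+c\Gamma^{(m)},\qquad
\int\Big(-\nabla\varphi\cdot(A+B)x+\frac c2\tr(\Sigma\nabla^2\varphi)\Big)\mathrm d\rho .
\]
These three processes satisfy the hypothesis of Lemma~\ref{lem:lln}.
\end{prop}
\begin{proof}
For $w$ this follows from Lemma~\ref{lem:clt} and boundedness of $f$. Let $F$ be either $F_m(x)=\lambda(x)^mxx^\top$ or $\varphi$, and write
\[
F(x+y)-F(x)=\nabla F(x)y+\mathcal R(x,y).
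\]

\noindent\emph{Step 1: uniform bounds.} We claim that, for all $x$ and $y$,
\begin{equation}\label{eq:rem}
|\nabla F(x)|\le K\lambda(x)\jb x,\qquad |\mathcal R(x,y)|\le K\chi(y).
\end{equation}
For $\varphi$ this follows from $\lambda(x)\jb x\ge1$ and $|\mathcal R|\le K\min\{|y|,|y|^2\}$. For $F_m$, Lemma~\ref{lem:sv}(b) gives $|\nabla^jF_m(x)|\le K\lambda(x)\jb x^{2-j}$ for $j\le2$. If $|y|\le2$ or $|y|\le|x|/2$, then $|\nabla^2F_m|\le K\lambda(y)$ on the segment from $x$ to $x+y$, and Taylor's theorem applies. Otherwise $|x|$ and $|x+y|$ are at most $3|y|$. In that case each of the three terms that make up $\mathcal R$ is at most $K\chi(y)$, by the monotonicity in Lemma~\ref{lem:sv}(a).

The function $\chi$ increases in $|y|$. It satisfies $\chi(sy)\le s^2\chi(y)$ for $s\ge1$, and $\chi(sy)\le s\chi(y)$ for $0\le s\le1$. Thus
\begin{equation}\label{eq:rem2}
|\mathcal R(x_i,\Delta_i)|\le K\chi(\xi_i)+K\delta^2|x_i|^2,\qquad \delta^2\avg|x_i|^2\le K\delta^2a=o(\delta).
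\end{equation}

\noindent\emph{Step 2: the linear term.} By Lemma~\ref{lem:sv}(b),
\[
\nabla F_m(x_i)y=\lambda(x_i)^m(x_iy^\top+yx_i^\top)+o(\lambda(x_i)\jb{x_i}|y|).
\]
Lemma~\ref{lem:clt} and \eqref{eq:ui} then give $\avg\nabla F_m(x_i)\E\Delta_i=-\delta(D+D^\top)+o(\delta)$. For $\varphi$, the last bound in \eqref{eq:ui} lets us replace $\lambda(x_i)$ by one in the drift. This gives the first-order term in the statement.

\medskip\noindent\emph{Step 3: the remainder.} By \eqref{eq:ui}, at most a fraction $K/M$ of the rows have $|x_i|>M$. By \eqref{eq:rem2}, these rows contribute $O(h/M)+o(h)$ to $\avg\E\mathcal R(x_i,\Delta_i)$. They also contribute $O(h/M)$ to the second-order terms in the statement. It therefore suffices to treat $|x_i|\le M$ for fixed $M$. For such rows $|e_i|=O(\delta)$, and Lemmas~\ref{lem:sv}(c) and~\ref{lem:clt} give, for any fixed $\eta>0$,
\begin{equation}\label{eq:small}
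d\,\E[\xi_i^2gg^\top(W);|\xi_i|\le\eta]=\Sigma+o(1).
\end{equation}
Indeed, lowering $\eta$ changes the left side by $o(1)$, and $g(W)=g(W_i)+O(\eta M)$ on the event.

For $\varphi$, the event $|\xi_i|>\eta$ contributes $o(\delta)$ by Lemma~\ref{lem:sv}(c). On its complement we expand to second order, with expected error $O(\eta\delta)$, and apply \eqref{eq:small}. Letting $\eta\to0$ gives the claimed formula.

For $F_m$, we first show that, uniformly over $|x|\le M$ and all $y$,
\[
\mathcal R(x,y)=F_m(y)+o(\chi(y)).
\]
For $|y|\le M'$ this holds because $F_m\to xx^\top$ in $C^2$ on compact sets. For $|y|>M'\ge1$, the bound $|\nabla F_m(z)|\le K|z|$ shows that the difference is at most $K_M|y|$. For large $d$ this is at most $2K_M\chi(y)/M'$, and we let $M'\to\infty$.

The same gradient bound gives $\E|F_m(\Delta_i)-F_m(c\xi_ig)|\le K\delta(\E|\xi|+\delta)=o(\delta)$. Next, uniformly over $|\xi_i|\le\eta_da$,
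\[
F_m(c\xi_ig)=c^2\xi_i^2\lambda(\xi_i)^mgg^\top+o(\chi(\xi_i)).
\]
To see this, fix $\epsilon\in(0,1)$. If $c|g|\ge\epsilon$, then $\lambda(c\xi_ig)\sim\lambda(\xi_i)$ by slow variation. If $c|g|<\epsilon$, then both matrices have norm at most $\epsilon\chi(\xi_i)$. The event $|\xi_i|>\eta_da$ contributes $o(h)$ by Lemma~\ref{lem:sv}(d). Altogether,
\[
\E\mathcal R(x_i,\Delta_i)=c^2\,\E[\xi_i^2\lambda(\xi_i)^mgg^\top(W)]+o(h).
\]
By \eqref{eq:small}, the event $|\xi_i|\le1$ contributes $\delta c\Sigma+o(\delta)$. Averaged over $i$, its complement contributes $\delta c\Gamma^{(m)}$.

\medskip\noindent\emph{Step 4: the fluctuations.} By \eqref{eq:rem} and \eqref{eq:ui}, the linear part of the increment has norm at most $K\delta(1+|\sum_i\xi_i\nabla F(x_i)|)$. Split this sum according to whether $|\xi_i|\jb{x_i}\le1$. As in Lemma~\ref{lem:clt}, one part is bounded in $L^2$ and the other is $o(1)$ in $L^1$.

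By \eqref{eq:rem2}, the rest of the increment is at most $K(Q_1+Q_2)+o(\delta)$. Here $Q_1$ and $Q_2$ are the parts of $\avg\chi(\xi_i)$ with $|\xi_i|\le\eta_da$ and $|\xi_i|>\eta_da$. We know that $\E Q_2=o(h)$. Since $\chi(\eta_da)\le Kd\,\eta_d^2L(1/\eta_d)=o(d)$, independence gives
\[
\E Q_1^2\le(\E\chi(\xi))^2+d^{-1}\chi(\eta_da)\,\E\chi(\xi)=o(h).
\]
So Lemma~\ref{lem:lln} applies, with exponents $1$ and $2$.
\end{proof}

\section{The exact criterion}\label{sec:criterion}
By Proposition~\ref{prop:step}, the departure from the Gaussian dynamics is of order $\kappa$. The weight $\lambda(\xi)$ makes $\kappa$ smaller than the truncated variance between the scales $a$ and $a^2$. The next lemma shows that the two nevertheless vanish together.

\begin{lem}\label{lem:kappa}
We have $\kappa_d\to0$ if and only if $V(t^2)\sim V(t)$.
\end{lem}
\begin{proof}
One direction is Lemma~\ref{lem:sv}(e). Suppose that $\kappa_d\to0$. Since $\kappa\ge\lambda(y)\,d\,\E[\xi^2;1<|\xi|\le y]$,
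\[
\sup_{1\le y\le\sqrt a}\ \frac{V(a/y)}{V(a)}\Big(\frac{V(ay)}{V(a)}-1\Big)\to0 .
\]
This holds along $a=a_d$. By slow variation and $a_{d+1}/a_d\to1$, it holds along all real $a\to\infty$. Put $\omega(s)=\log V(e^s)$ and fix $\epsilon\le1/2$. There is then an $s_0>0$ such that, for $s\ge s_0$ and $0\le l\le s/2$,
\begin{equation}\label{eq:window}
\omega(s)-\omega(s-l)\le1\quad\Longrightarrow\quad\omega(s+l)-\omega(s)\le\epsilon .
\end{equation}
By slow variation we may also assume that $\omega(s+1)-\omega(s)\le2\epsilon$ for $s\ge s_0$.

We claim that $\omega(s+2^j)-\omega(s)\le2\epsilon$ whenever $s\ge s_0+2^{j+1}$. This holds for $j=0$. Assume it for $j$, and take an interval of length $2^{j+1}$ that starts at or beyond $s_0+2^{j+2}$. Each of its halves is preceded by an interval of length $2^j$ to which the hypothesis applies. By \eqref{eq:window}, $\omega$ increases by at most $\epsilon$ on each half, which proves the claim.

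For large $s$, choose $j$ with $s/16<2^j\le s/8$. Sixteen intervals of length $2^j$ cover $[s,2s]$, so $\omega(2s)-\omega(s)\le32\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:criterion}}]
Assume (i), and choose $R>\sup_{t\le T}(|w_t|+\tr G_t)$. Then $\kappa\to0$, so $h\sim\delta$ and $\Gamma^{(1)}=o(1)$. Take $n=\lfloor T/\delta\rfloor$. By Lemma~\ref{lem:max}, both $G-C$ and $G-C^{(2)}$ tend to zero in probability, uniformly up to step $n\wedge\tau$. By Proposition~\ref{prop:step} and Lemma~\ref{lem:lln}, the pair $(G,w)$ therefore solves the integral form of \eqref{eq:ode} up to a vanishing error. By Gronwall's inequality, it stays within $o(1)$ of the solution. The choice of $R$ and $\eta_d$ then gives $\tau>n$ w.h.p. This proves (ii), and Lemma~\ref{lem:clt} gives (iii).

Now suppose that (i) fails. By Lemma~\ref{lem:kappa}, along a subsequence we have $\kappa_d\ge\kappa_0>0$. Consider $\mathsf M_0$, for which $x_i=(\sqrt d\,\theta_i,1)$, $B=0$ and $G_0=\operatorname{diag}(0,1)$. Let $s_0>0$ be the value of $\Sigma_{11}$ at $G_0$. The solution of \eqref{eq:ode} satisfies
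\begin{equation}\label{eq:pred}
(G_t)_{11}=cs_0t+O(t^2).
\end{equation}
Take $R=3$ and a small $\epsilon>0$, and consider a state in $\cG$ with $C_{11}\le\epsilon$. By Cauchy--Schwarz and \eqref{eq:ui}, both $|C-G_0|$ and $|(AC^{(2)})_{11}|$ are at most $K\sqrt\epsilon+o(1)$.

Since $\lambda(x)\ge1/\jb x$, all but a fraction $K\epsilon$ of the rows have $|\sqrt d\,\theta_i|\le1/2$. For those rows, $|g(W_i+\xi x_i)|\to1$ in probability as $|\xi|\to\infty$, uniformly, because the $W_i$ are tight. For fixed $M$, the range $1<|\xi|\le M$ contributes $o(1)$ to $\kappa$. It follows that $\Gamma^{(1)}_{11}\ge\kappa/2$ for small $\epsilon$ and large $d$.

If $\epsilon$ is small in terms of $\kappa_0$, Proposition~\ref{prop:step} shows that the expected increment of $C_{11}$ is at least $\delta c(s_0+\kappa/3)$ at such states. Apply Lemmas~\ref{lem:lln} and~\ref{lem:max} with
\[
n=\Big\lfloor\frac{\epsilon}{\delta c(s_0+\kappa/4)}\Big\rfloor=O(1/h).
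\]
We find that, w.h.p., at some step $\ell\le n$ the state is in $\cG$ and $C_{11}=\epsilon+o(1)$. At that step $G_{11}\ge C_{11}$, and $\theta^\top X$ is asymptotically $\cN(0,\epsilon)$ by Lemma~\ref{lem:clt}. On the other hand, \eqref{eq:pred} gives, for $t\le n\delta$,
\[
(G_t)_{11}\le\frac{s_0}{s_0+\kappa_0/4}\,\epsilon+O(\epsilon^2).
\]
For small $\epsilon$ the right side is strictly less than $\epsilon$. Hence both (ii) and (iii) fail.
\end{proof}

\section{Non-universal ballistic limits}\label{sec:new}
We end by solving the equations of Proposition~\ref{prop:step} when $\kappa$ is of order one.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:new}}]
\emph{Well-posedness.} Given a bounded continuous path $(C_t,w_t)$ with $C_t\succeq0$, the equations in \eqref{eq:new} define $x_t$, then $\Sigma_t^\pm$ and $N_t^\pm$, and finally a new path. The matrices $A,B,\Sigma$ have range in the trained coordinates, so the frozen part $y$ of $x_t$ is constant. Given $y$, the trained part is Gaussian, with mean $M_ty$ and covariance $S_t$ for deterministic matrices $M_t$ and $S_t$. Since $S_0=I$, the matrix $S_t$ is bounded below on bounded time intervals. In particular, the law of $x_t$ is absolutely continuous with respect to $\rho_0$, and $\Sigma_t^\pm$ is well defined.

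Take two paths at uniform distance $\mathsf d_t$ on $[0,t]$. By Lemma~\ref{lem:lip}, their matrices $M_t$, $S_t$ and $\E x_tx_t^\top$ differ by at most $K\int_0^t\mathsf d_s\,\mathrm ds$. The two conditional Gaussian laws then differ by at most $K\jb y\mathsf d_t$ in total variation. The function $g_\infty$ is bounded and Lipschitz in $w$, and $\E|y|<\infty$. So the matrices $\Sigma_t^\pm$ differ by at most $K\mathsf d_t$, and the two new paths differ by at most $K\int_0^t\mathsf d_s\,\mathrm ds$. Picard iteration gives a unique maximal solution.

\medskip\noindent\emph{Compactness.} Choose $R$ larger than $|w_t|+\tr C_t$ along this solution on $[0,T]$. Since $\kappa$ is bounded, $h\asymp\delta$. Apply Proposition~\ref{prop:step} and Lemma~\ref{lem:lln} to $w$, to all the $C^{(m)}$, and to the Fourier transform $\hat\rho$ at rational points. By a diagonal argument, there are events of probability $1-o(1)$ on which $\max_ix_i^*\le\eta_da$ and each of these countably many accumulated errors is bounded by a deterministic null sequence.

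Choose one trajectory from each event. The drifts are bounded before $\tau$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $(\delta\tau)\wedge T$ converges to some $T'$ and each of the stopped processes converges uniformly to a continuous path. By \eqref{eq:ui}, for $t<T'$ the measures $\rho$ converge weakly to some $\rho_t$, with bounded moments of order $3/2$. We show that the limit $(C_t,w_t)$ solves \eqref{eq:new} on $[0,T']$.

\medskip\noindent\emph{The law of the rows.} Passing to the limit in Proposition~\ref{prop:step} gives
\[
\partial_t\hat\rho_t(\omega)=-\omega^\top(A+B)\nabla\hat\rho_t(\omega)-\frac c2\,\omega^\top\Sigma\,\omega\ \hat\rho_t(\omega),
\]
first in integrated form for rational $\omega$. The moment bound makes $\nabla\hat\rho_t(\omega)$ jointly continuous, so the equation holds classically for all $\omega$. Solving along characteristics shows that $\rho_t$ is the law of $x_t$ in \eqref{eq:new}. In particular, $\rho_t\ll\rho_0$.

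\medskip\noindent\emph{The large entries.} Choose $r_d\to\infty$ so slowly that the range $1<|\xi|\le r_d$ contributes $o(1)$ to $\kappa$. By Lemma~\ref{lem:clt}, $\PP(|W_i|>\sqrt{r_d})\to0$ uniformly. Suppose that $x^d\to x$ and $w^d\to w$, and that the limits in Assumption~\ref{ass} exist at $x$. Then
\[
g(z+\xi x^d,w^d,j)\to g_\infty(\pm x,w,j)\qquad\text{uniformly over }\pm\xi\ge r_d,\ |z|\le\sqrt{r_d}.
\]
This applies to $\rho_t$-almost every $x$. By the extended continuous mapping theorem and \eqref{eq:Gamma}, for each $t<T'$,
\[
\Gamma^{(m)}(\lfloor t/\delta\rfloor)\to\Gamma_t^{(m)}:=\sum_\pm\Sigma_t^\pm\int\lambda^{m-1}\varpi^\pm(\mathrm d\lambda).
\]

\noindent\emph{Closing the hierarchy.} By dominated convergence, the limits of the weighted Gram matrices satisfy
\[
\dot C_t^{(m)}=-\big(AC_t^{(m+1)}+BC_t^{(m)}\big)-\big(AC_t^{(m+1)}+BC_t^{(m)}\big)^\top+c\Sigma+c\Gamma_t^{(m)} .
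\]
By flatness, $C_0^{(m)}=G_0=\E x_0x_0^\top$. Also $0\preceq C_t^{(m)}\preceq C_t$. Given its coefficients, this linear hierarchy has at most one solution that is bounded in $m$, by Gronwall's inequality for the supremum over $m$. Substitution shows that
\[
\E[x_tx_t^\top]+\sum_\pm\int\lambda^{m-1}N_t^\pm(\lambda)\,\varpi^\pm(\mathrm d\lambda)
\]
is such a solution. The case $m=1$ is the equation for $C_t$ in \eqref{eq:new}.

Every subsequential limit thus agrees with the unique solution on $[0,T']$. That solution stays strictly inside the region $|w|\le R$, $\tr C\le R$. Hence $\tau>T/\delta$ for large $d$, and $(C,w)$ converges on all of $[0,T]$. Lemma~\ref{lem:clt} gives the convergence of the output laws.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:floor}}]
For $s\in[0,1]$ we have $d\,\E[\xi^2;1<|\xi|\le a^s]\to(1+s)^\beta-1$ and $\lambda(a^s)\to(1-s)^\beta$. The range $|\xi|>a$ is negligible by Lemma~\ref{lem:sv}(d) and (e). By symmetry, $\varpi_d^\pm\to\varpi/2$, where
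\[
\int\varphi\,\mathrm d\varpi=\int_0^1\varphi\big((1-s)^\beta\big)\,(1-s)^\beta\,\beta(1+s)^{\beta-1}\,\mathrm ds .
\]
Assumption~\ref{ass} holds with $g_\infty(x)=(\operatorname{sign}(x_1-x_2),0)$.

Let $v=(1,-1)^\top$, so that $\mathcal E_t=v^\top C_tv$. Let $Z\sim\cN(0,\mathcal E_t)$. Then $v^\top A=\bar a_tv^\top$ with $\bar a_t=\E\jb Z^{-3}\in(0,1]$. The function $n_t=v^\top N_t^\pm(\lambda)v$ therefore solves $\dot n_t=-2\lambda\bar a_tn_t+c$. Consequently,
\[
\mathcal E_t\ge c\int\frac{1-e^{-2\lambda t}}{2\lambda}\,\varpi(\mathrm d\lambda)\ \xrightarrow[t\to\infty]{}\ \frac c2\int_0^1\beta(1+s)^{\beta-1}\,\mathrm ds=\frac c2(2^\beta-1).
\]
Under \eqref{eq:ode}, the corresponding variance instead satisfies
\[
\dot{\mathcal E}_t=-2\,\E\big[Z^2/\jb Z\big]+c\,\E\big[Z^2/\jb Z^2\big]\le-(2-c)\,\E\big[Z^2/\jb Z\big].
\]
It is thus decreasing, and $\E[Z^2/\jb Z]\ge\mathcal E_t/K$ while $\mathcal E_t\le\mathcal E_0$. The decay is therefore exponential.
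\end{proof}

\end{document}
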